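# Partial regularity and stable logarithmic cusps of the active set in a state-constrained optimal control problem

Claude

*Autonomous unpublished manuscript*

**Summary.** The active set of a state constrained optimal control problem for the Poisson equation is studied in two and three dimensions. The data are regular and satisfy a strict sign condition on the active set; nothing is assumed about its geometry. Consider the boundary of the interior of the active set. Near each of its points, except for a closed set of zero surface measure, the active set is either a $C^{1,1/3}$ domain or the region between two tangent $C^1$ graphs. At distance $r$ from a point of tangency, the gap between the graphs is either $O(r^{5/4})$ or follows an explicit law of order $r/\log(1/r)$. Cusps of the second kind survive all small perturbations of the desired state, and they occur for suitable smooth desired states. Smoothness of the interface is therefore not a generic property.

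*Mathematics Subject Classification (2020):* 35R35, 49K20, 35J35, 49N60

## 1 Introduction

We are concerned with the shape of the active set $\mathcal A=\{y=\psi\}$ at the solution of

$$
\begin{aligned}
&\text{minimize}&&\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2\\
&\text{subject to}&&-\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad y\le\psi\ \text{ in }\Omega,
\end{aligned}\tag{1.1}
$$

where $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, and $\alpha>0$.

Hintermüller and Ring [13] recast the optimality system of (1.1) as a free boundary problem and solve it by a level set method. They assume that $\partial\mathcal A$ coincides with the interface $\Gamma=\partial(\operatorname{int}\mathcal A)$ and is regular enough for traces and Green's formula. They observe that checking this would require a regularity theory for generic solutions, and they suggest the classical obstacle problem as a model. Geometric hypotheses also underlie the description of the multiplier in [4].

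For the second order obstacle problem such a theory exists. Caffarelli [5] separated regular from singular free boundary points. Schaeffer [18] conjectured that singular points are absent for generic data, and this was proved in the plane in [15] and up to dimension four in [11]. Problem (1.1), however, is an obstacle problem for the bilaplacian and has no comparison principle. Its solutions are locally $C^{1,1}$ [12], [6]; see [8] for the regularity of the control. In the plane, the free boundary lies on a $C^1$ curve near points where $\Delta(\psi-y)>0$ [6]. For zero obstacle and load, Aleksanyan [2] proved $C^{1,\beta}$ regularity of the free boundary when the solution is close to $(x_n)_+^3$ and the inactive set is non-tangentially accessible. We refer to [9] for a survey. These results do not cover points at which the inactive set reaches $\Gamma$ from two sides.

Our purpose is to develop a regularity theory that includes such points, and to show that they are stable singularities. We assume regular data and the sign condition (2.2) below. In the plane, the singularity we find is a curve of active points that opens into a region of width

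$$
\bigl(1+o(1)\bigr)\,\frac{\pi(a+b)^2}{2(a^2+b^2)}\;\frac{x_1}{\log(1/x_1)},\qquad x_1\downarrow0 .
$$

Here $a,b>0$ measure the cubic growth of $\psi-y$ on the two sides. For every $\Omega$, $\alpha$ and $\psi$ as in section 2, such cusps occur for an open set of desired states. Thus the analogue of Schaeffer's conjecture is false for (1.1), already for $n=2$.

The proofs rest on two observations. The first is that $\Delta\bigl((\psi-y)^{2/3}\bigr)$ satisfies a minimum principle, which replaces a monotonicity formula. Maximum principles for expressions of this kind have been used for strictly positive solutions of biharmonic equations in [10], [16], [14]. The second is that the opening angle of the active set obeys a quadratic ordinary differential equation in the logarithm of the scale. Logarithmic behavior caused by a slowly decaying mode is known in other free boundary problems [3]. The closest precedent is the work of Savin and Yu [17] on three membranes, where logarithmic regularity is optimal and appears under generic perturbations. Their argument uses a comparison principle, while ours uses integral identities. Our linearization at one-sided points is in the spirit of [2].

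Section 2 contains the optimality conditions, the main results and some local tools. The minimum principle is the subject of section 3. In section 4 we linearize about one-dimensional solutions, and in section 5 we derive the equation for the opening angle and the regularity results. Stability and existence of cusps are treated in section 6. An auxiliary flatness result is proved in the appendix.

## 2 Optimality conditions and main results

### *2.1 Statement of the results*

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain that is convex or of class $C^{1,1}$. Let $\psi\in C^\infty(\overline\Omega)$ be positive on $\partial\Omega$. Desired states are taken from the space $\mathcal Y$ of functions in $C(\overline\Omega)$ that are locally Lipschitz in $\Omega$, equipped with the maximum norm.

The optimal state $y\in H^2(\Omega)\cap H^1_0(\Omega)$ is unique and depends continuously on $y_d$. It satisfies $\alpha\Delta^2y+y-y_d+\lambda=0$ with a measure $\lambda\ge0$ concentrated on the compact set $\mathcal A\subset\Omega$; see [7], [13]. In terms of $w=\psi-y$ and $f=(y_d-y)/\alpha-\Delta^2\psi$ this reads

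$$
w\ge0,\qquad \mu:=\Delta^2w+f\ge0,\qquad w\mu=0. \tag{2.1}
$$

We use the strict form of condition (2.15e) in [13],

$$
y_d-\psi-\alpha\Delta^2\psi>0\quad\text{on }\mathcal A . \tag{2.2}
$$

It says that $f>0$ on $\mathcal A$. It holds, for example, if $\psi$ is constant and $y_d>\psi$.

We write $x=(x',z)\in\mathbb R^{n-1}\times\mathbb R$ and $z_\pm=\max(\pm z,0)$. Balls in $\mathbb R^n$ and $\mathbb R^{n-1}$ are denoted by $B_r$ and $B_r'$, and $\|\cdot\|_r$ is the supremum norm on $B_r$. The function $w_{x_0,r}=r^{-3}w(x_0+r\,\cdot)$ satisfies (2.1) with $rf(x_0+r\,\cdot)$ in place of $f$. A *cone* is a rotation of

$$
U_{a,b}=az_+^3+bz_-^3,\qquad a>0,\ b\ge0 .
$$

A point $x_0\in\partial\mathcal A$ is *cubic* if $\liminf_{r\to0}\|w_{x_0,r}\|_1<\infty$. If $w_{x_0,r}$ converges locally uniformly to a cone as $r\to0$, we call $x_0$ *simple* when $b=0$ and *double* when $b>0$. In the statements below, coordinates at such a point are chosen so that $x_0=0$ and the cone is $U_{a,b}$.

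**Theorem 1** *Assume (2.2).*

(a) *Every cubic point is simple or double. Near a simple point, $\mathcal A=\{z\le g(x')\}$ with $g\in C^{1,1/3}$. Near a double point,*

$$
\mathcal A=\{g^-(x')\le z\le g^+(x')\}, \tag{2.3}
$$

*where $g^-\le g^+$ are $C^1$ functions with $g^\pm(0)=0$ and $\nabla g^\pm(0)=0$.*

(b) *The points of $\Gamma=\partial(\operatorname{int}\mathcal A)$ that are not cubic form a closed set of $\mathcal H^{n-1}$ measure zero.*

**Theorem 2** *Assume (2.2). At a double point, exactly one of the following holds.*

(i) *$g^\pm(x')=O(|x'|^{5/4})$.*

(ii) *There are unit vectors $e_r\in\mathbb R^{n-1}$ such that, uniformly for $|x'|\le r$ as $r\to0$,*

$$
(g^+-g^-)(x')=\frac{(e_r\cdot x')_++o(r)}{K\log(1/r)},\qquad K=\frac2\pi\,\frac{a^2+b^2}{(a+b)^2}. \tag{2.4}
$$

*For each $\delta>0$ and all small $r$, we have $g^+=g^-$ on $\{|x'|\le r,\ e_r\cdot x'\le-\delta r\}$. If $n=2$, then $e_r$ does not depend on $r$.*

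In case (ii) we speak of a *logarithmic cusp*.

**Theorem 3** *Fix $\Omega$, $\alpha$ and $\psi$ as above. The set of $y_d\in\mathcal Y$ for which (2.2) holds and $\mathcal A$ has a logarithmic cusp is open, and it contains functions in $C^\infty(\overline\Omega)$.*

### *2.2 Local tools*

By a *solution* in a ball we mean a function $w\in H^2_{\rm loc}$ satisfying (2.1) with a bounded, locally Lipschitz $f$. We keep the notation $\mathcal A=\{w=0\}$. Solutions are $C^4$ in $\{w>0\}$, and they are locally $C^{1,1}$ by the interior regularity theorem of [12], [6]. We abbreviate $w^t=w_{0,e^{-t}}$.

**Lemma 1** *Let $w$ be a solution in $B_1$. Let $V\in H^2(B_1)$ be such that $\sigma=\Delta^2V$ is a nonnegative measure with $V\sigma=0$. Suppose that $0<\varepsilon\le1$, $\|w-V\|_1+\|f\|_1\le M\varepsilon$, $V\ge-M\varepsilon^2$ and $\sigma(B_1)\le M$. Then for $R<1$ there is $C=C(M,R)$ with $\mu(B_R)\le C$ and*

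$$
\|w-V\|^2_{H^2(B_R)}+\int_{B_R}w\,d\sigma+\int_{B_R}|V|\,d\mu\le C\varepsilon^2. \tag{2.5}
$$

*Proof.* Put $v=w-V$, so that $\Delta^2v=\mu-\sigma-f$. Testing with a cutoff function $\zeta$ bounds $\mu$. Testing with $\zeta^4v$ gives

$$
\int\Delta v\,\Delta(\zeta^4v)+\int\zeta^4w\,d\sigma+\int\zeta^4V\,d\mu=-\int\zeta^4fv .
$$

After integration by parts, the first term is at least $\frac12\int\zeta^4|D^2v|^2-C\int v^2$. Since $|V|\le V+2M\varepsilon^2$, (2.5) follows. □

Take $V=0$ and recall that $H^2$ embeds compactly into the continuous functions for $n\le3$. It follows that a bounded sequence of solutions with $f_k\to0$ uniformly has a subsequence converging to a solution with $f=0$. The convergence is locally uniform, weak in $H^2_{\rm loc}$, and locally $C^2$ where the limit is positive. The measures $\mu_k$ converge weakly.

We call $v\in H^2_{\rm loc}(B_R)$ *clamped* if it is biharmonic for $z\ne0$ and $v=\partial_zv=0$ on $\{z=0\}$. By the boundary estimates in [1], such a function is smooth up to the hyperplane from either side, with $|D^jv|\le C_jR^{-j}\|v\|_R$ in $B_{3R/4}\setminus\{z=0\}$. Hence

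$$
v=z_+^2\ell^+(x)+z_-^2\ell^-(x)+O(|x|^4) \tag{2.6}
$$

with affine $\ell^\pm$. Suppose $v$ is clamped in $\mathbb R^n$, is $O(|x|^3)$ at the origin and is $o(|x|^4)$ at infinity. Then the remainder vanishes and $\ell^\pm$ are linear. We call such a function a *clamped cubic*.

The function $P=z_+^3|x|^{-n-2}$ is biharmonic for $z>0$, being a Kelvin transform of $z^3$. Let $\zeta\in C_c^\infty(B_{1/2})$ be radial, nonincreasing and equal to $1$ on $B_{1/4}$. Put $\tilde\zeta=-x\cdot\nabla\zeta$ and

$$
I^+(w)=\int_{z>0}w\,\Delta^2\bigl((1-\zeta)P\bigr)\,dx .
$$

Scaling and integration by parts show that, for every $w\in H^2_{\rm loc}$,

$$
\frac d{dt}I^+(w^t)=\langle\Delta^2w^t,\tilde\zeta P\rangle-6\int_{z=0}\tilde\zeta\,|x|^{-n-2}w^t\,dx' . \tag{2.7}
$$

For $w=(z-1)_+^3$, integration over $t\in\mathbb R$ gives $I^+(z_+^3)<0$. If $v$ is clamped, then $I^+(v^t)$ is constant. By homogeneity and symmetry, $I^+(v)/I^+(z_+^3)$ is therefore the coefficient of $z_+^3$ in (2.6). We define $I^-$ by reflection in $\{z=0\}$.

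## 3 A minimum principle and the blow-up at cubic points

In $\{w>0\}$ we set

$$
p=w^{2/3},\qquad \Phi=\Delta p,\qquad N=\frac{|\nabla p|^2}{p},\qquad S=D^2p-\frac{\nabla p\otimes\nabla p}{2p}=2w^{1/3}D^2w^{1/3},
$$

and $L=p\Delta+2\nabla p\cdot\nabla$. Applying the Laplacian to $\frac23\Delta w=\sqrt p\,(\Phi+N/2)$ gives

$$
\tfrac23\sqrt p\,\Delta^2w=L\Phi+|D^2p|^2-\frac{D^2p(\nabla p,\nabla p)}p+\tfrac12\Phi^2-\tfrac12\Phi N+\tfrac38N^2 .
$$

Since $\operatorname{tr}S=\Phi-N/2$ and $n\le3$, we obtain

$$
L\Phi=-|S|^2-\tfrac12(\operatorname{tr}S)^2-\tfrac23f\sqrt p\ \le\ -\tfrac56(\Phi-N/2)^2-\tfrac23f\sqrt p . \tag{3.1}
$$

We also record that

$$
Lp^s=sp^s\bigl(\Phi+(s+1)N\bigr). \tag{3.2}
$$

**Proposition 1** *Let $w$ be a solution in $B_2$ with $f\ge f_0>0$. Then $\Phi\ge\kappa-Cp$ in $B_{1/4}\cap\{w>0\}$, where $C$ is universal and $\kappa>0$ depends only on $f_0$.*

*Proof.* Since $w\ge0$ is $C^{1,1}$, we have $|\nabla w|^2\le C_ww$ and hence $\Phi\ge-C_wp^{-1/2}$ in $B_1$. Put $\Theta=\eta p^{-2/3}$ with $\eta>0$. Then $\Phi+\Theta\to+\infty$ as $p\to0$.

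Let $\chi=(1-|x|^2)^{-2}$, and let $M$ be the supremum of $-(\Phi+\Theta)/(p\chi)$ over $B_1\cap\{p>0\}$. If $M>0$, it is attained. At that point $\Phi+\Theta+A$, with $A=Mp\chi$, has the minimum value zero. Write $\varphi=-\Phi=\Theta+A$ there. From (3.1), (3.2), $|\nabla\chi|\le C\chi^{3/2}$ and $\Delta\chi\le C\chi^2$ we get

$$
0\le-\tfrac56(\varphi+N/2)^2+\tfrac23\Theta\varphi+A(2N-\varphi)+C\bigl(M^{-1/2}A^{3/2}N^{1/2}+M^{-1}A^2\bigr).
$$

The sum of the first three terms is a convex combination, with weights $\Theta/\varphi$ and $A/\varphi$, of

$$
-\tfrac16\varphi^2-\tfrac56\varphi N-\tfrac5{24}N^2\qquad\text{and}\qquad-\tfrac{11}6\varphi^2+\tfrac76\varphi N-\tfrac5{24}N^2 .
$$

Both are at most $-c(\varphi^2+N^2)$ for $\varphi,N\ge0$; the second has discriminant $(49-55)/36$. So $M$ is bounded by a universal constant. Letting $\eta\to0$, we find $\Phi+M_1p\ge0$ in $\overline B_{1/2}\cap\{p>0\}$ with a universal $M_1\ge1$.

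Now consider $F=\Phi+2M_1p+\Theta-2\kappa(1-8|x|^2)$. It is positive on $\partial B_{1/2}$ and near $\mathcal A$. At a negative minimum, $p$, $|\Phi|$ and $\Theta$ are at most $2\kappa$. There $L\Theta\le\Theta M_1p$, and $N\le2\tau+4\kappa$ with $\tau=|\Phi-N/2|$. By Young's inequality,

$$
0\le LF\le-\tfrac56\tau^2-\tfrac23f_0\sqrt p+C\bigl(\kappa p+pN+\kappa\sqrt{pN}\bigr)\le\bigl(C\kappa^{3/2}-\tfrac23f_0\bigr)\sqrt p .
$$

This is impossible for small $\kappa$. Thus $F\ge0$, and we let $\eta\to0$. □

We call a solution *$\kappa$-nondegenerate* if $f\ge0$ and $\Phi\ge\kappa>0$ in $\{w>0\}$. This property is invariant under our rescaling. Under (2.2) it holds near $\mathcal A$ by Proposition 1. It implies that $p$ and $w$ are subharmonic. The maximum principle for $p-\kappa|x-x_0|^2/(2n)$ gives, as in [5],

$$
\sup_{B_r(x_0)}w\ge c(\kappa)\,r^3\qquad\text{for }x_0\in\overline{\{w>0\}}. \tag{3.3}
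$$

In particular, if such solutions converge to zero on an open set, they eventually vanish on each compact subset of it.

**Proposition 2** *Let $0$ be a cubic point of a $\kappa$-nondegenerate solution $w$. Then $w_{0,r}$ converges locally uniformly to a cone along some sequence $r\to0$.*

*Proof. Step 1.* There is $\theta=\theta(\kappa)>0$ with the following property. Suppose $\Phi\ge m\ge\kappa$ in $B_2\cap\{p>0\}$ and $\Phi\ge m+\tau$ in $B_2\cap\{p\ge\theta^2\}$, where $\tau>0$. Then $\Phi\ge m+\tau/2$ in $B_1\cap\{p>0\}$.

To see this, fix $x_1\in B_1$ and put $\varphi=\frac12+\frac{\sqrt p}{2\theta}-|x-x_1|^2$. On $B_1(x_1)\cap\{0<p<\theta^2\}$ we have

$$
L\varphi\ge\sqrt p\,\Bigl(\frac{\kappa+N}{4\theta}-2n\theta-4\sqrt N\Bigr)>0
$$

for small $\theta$, and $Lp^{-1}=-\Phi/p<0$. Thus $\Phi-m-\tau\varphi+\eta/p$ is a supersolution on this set with nonnegative boundary values. We evaluate it at $x_1$ and let $\eta\to0$.

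*Step 2.* Choose $r_k\to0$ such that $w_{0,r_k}\to W$ in $B_1$. By (3.3), $W\not\equiv0$. As $r\downarrow0$, the number $m(r)=\inf_{B_r\cap\{w>0\}}\Phi$ increases to a limit $m\ge\kappa$. We have $\Delta W^{2/3}\ge m$ in $\{W>0\}$, so $m$ is finite.

For every $\rho<1/4$, equality holds somewhere in $\overline B_{2\rho}\cap\{W^{2/3}\ge\theta^2\rho^2/2\}$. Otherwise Step 1 would give $m(\rho r_k)\ge m(2\rho r_k)+\tau/2$ for a fixed $\tau>0$ and all large $k$.

By (3.1) and the strong minimum principle, $S=0$ on the component of $\{W>0\}$ containing such a point. Hence $W^{1/3}$ is affine there, and the component is the intersection of $B_1$ with a half-space. Only finitely many disjoint sets of this form meet $B_{1/2}$, so one of them has $0$ on its boundary. After a rotation, $W=az^3$ in $B_1\cap\{z>0\}$ with $a>0$.

*Step 3.* Let $h$ be the upper semicontinuous representative of the subharmonic function $\Delta W$. At points of $\{z=0\}$ the mean value inequality gives $h\le h/2$, so $h\le0$ there. Comparison with a harmonic function in the lower half-ball yields $h\le C|z|$ in $B_{1/2}$. The mean of $W$ over $\partial B_r$ is therefore $O(r^3)$. As $W$ is nonnegative and subharmonic, $W\le C|x|^3$ near $0$.

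Consequently $I^-(W^t)$ is bounded. By (2.7), $z_-^3|x|^{-n-2}$ is integrable near $0$ with respect to $\Delta^2W$. This integral is scale invariant, so any subsequential limit $W_0$ of $W^t$ as $t\to\infty$ is biharmonic for $z<0$. Hence $W_0$ is a nonnegative clamped cubic, which forces $W_0=U_{a,b}$. A diagonal argument completes the proof. □

## 4 Linearization about one-dimensional solutions

### *4.1 One-dimensional solutions*

For $a,b>0$ and $s=(s^+,s^-)\in\mathbb R^2$ we define

$$
U_{a,b,s}(z)=\begin{cases}a(z-s^+)_+^3+b(z-s^-)_-^3,&s^+\ge s^-,\\[4pt] \dfrac{3ab}{a+b}(s^--s^+)(z-\gamma)^2+U_{a,b}(z-\gamma),&s^+<s^-,\end{cases} \tag{4.1}
$$

where $\gamma=s^++\frac b{a+b}(s^+-s^-)_-$. These are solutions with $f=0$. The zero set is an interval of length $(s^+-s^-)_+$ with right endpoint $\gamma$. Differentiation in $s$ shows that, on $B_1$ and for small $s,h\in\mathbb R^2$,

$$
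U_{a,b,s+h}-U_{a,b,s}=-3ah^+z_+^2+3bh^-z_-^2+O\bigl((|s|+|h|)|h|\bigr). \tag{4.2}
$$

For $U=U_{a,b,s}$ and $z>\gamma$ we have $U'=3a(z-s^+)^2-3a(\gamma-s^+)^2$. Since $z^2U''''=(z^2U'''-2zU''+2U')'$, it follows that

$$
\int z_+^2\,U''''+2U'(0)=6a\Bigl((s^+)^2-\frac{b^2}{(a+b)^2}(s^+-s^-)_-^2\Bigr). \tag{4.3}
$$

The last term is not a polynomial in $s$. It is the source of the logarithm in (2.4).

We call $x_0$ a *sheet point* if $\mathcal A$ is a $C^1$ hypersurface near $x_0$ and $\liminf_{r\to0}r^{-2}\sup_{B_r(x_0)}w>0$. Such a point is not cubic and does not belong to $\Gamma$.

**Proposition 3** *Let $w_k$ be $\kappa$-nondegenerate solutions with $w_k\to U$ and $f_k\to0$ locally uniformly in $\mathbb R^n$. Suppose that $U=U_{a,0}$, or that $U=U_{a,b,s}$ with $s^+\ne s^-$. Then the following holds in any fixed large cylinder $B_R'\times(-R,R)$ for large $k$.*

*The set $\partial\mathcal A_k$ consists of one $C^{1,1/3}$ graph for each hyperplane in $\partial\{U>0\}$, and the graphs converge in $C^1$ to these hyperplanes. If $s^+<s^-$, then $\mathcal A_k$ is the graph itself and consists of sheet points. In the other cases the graphs consist of simple points, and $\mathcal A_k$ is the region below the graph or between the two graphs.*

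*Proof.* See Appendix A. □

### *4.2 Outer and inner limits*

The remaining case is $s^+=s^-$. We call a sequence of solutions $w_k$ in $B_1$ *admissible* if

$$
\|w_k-U_k\|_1=O(\varepsilon_k),\qquad\|f_k\|_1=O(\varepsilon_k^3),
$$

where $\varepsilon_k\to0$, $U_k=U_{a_k,b_k}$ and $(a_k,b_k)\to(a,b)\in(0,\infty)^2$.

**Lemma 2** *For an admissible sequence, a subsequence of $v_k=(w_k-U_k)/\varepsilon_k$ converges to a clamped function $v$, locally uniformly and weakly in $H^2_{\rm loc}(B_1)$. This remains true if $U_k=U_{a_k,b_k,s_k}$ with $s_k\to0$, and if only $\|f_k\|_1=o(\varepsilon_k)$.*

*Proof.* Compactness follows from Lemma 1, and $v$ is biharmonic for $z\neq0$. Let $\gamma_k$ be the largest zero of $U_k$. The measure $\Delta^2U_k$ dominates $6a_k$ times surface measure on $\{z=\gamma_k\}$, and $v_k\ge0$ there. So (2.5) gives $\|v_k(\cdot,\gamma_k)\|_{L^1(B_R')}\le C\varepsilon_k$ for $R<1$. In particular $v=0$ on $\{z=0\}$.

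Fix $M>0$ and let $h=\pm M\varepsilon_k$. Since $w_k\ge0$,

$$
v_k(\cdot,\gamma_k+h)\ge-C\bigl(|s_k|h^2+|h|^3\bigr)/\varepsilon_k=-o(\varepsilon_k).
$$

By the $H^2$ bound, the left-hand side equals $v_k(\cdot,\gamma_k)+h\,\partial_zv_k(\cdot,\gamma_k)+O(|h|^{3/2})$ in $L^1(B_R')$. Using both signs of $h$, we get $\|\partial_zv_k(\cdot,\gamma_k)\|_{L^1(B_R')}\le C/M+o(1)$. The traces converge and $M$ is arbitrary, so $\partial_zv=0$ on $\{z=0\}$. □

We call $v$ the *outer limit*. With it we associate the smooth functions

$$
G^+=-\frac{\partial_z^2v(\cdot,0+)}{6a},\qquad G^-=\frac{\partial_z^2v(\cdot,0-)}{6b},\qquad G=(G^+,G^-),\qquad D=G^+-G^- .
$$

They determine the behavior of $w_k$ at the much smaller scale $\varepsilon_k$.

**Lemma 3** *Let $w_k$ be admissible with outer limit $v$.*

(a) *There is $C$ such that $|z|\le C\varepsilon_k$ on $\mathcal A_k\cap\overline B_{1/2}$.*

(b) *If $x_k'\to x'$ in $\overline{B'}_{1/2}$, then $(w_k)_{(x_k',0),\varepsilon_k}\to U_{a,b,G(x')}$ locally uniformly in $\mathbb R^n$.*

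*Proof.* We omit the indices $a_k,b_k$. There are $\rho,\varepsilon_*\in(0,\frac14)$ and $C_1$ with the following property. If a solution satisfies $\|w-U_s\|_1\le E$ and $\|f\|_1\le E^2$ with $E+|s|\le\varepsilon_*$, then

$$
\|w-U_{\tilde s}\|_\rho\le\rho^{5/2}E\qquad\text{for some }\tilde s\text{ with }|\tilde s-s|\le C_1E . \tag{4.4}
$$

Indeed, along a sequence of counterexamples with $E+|s|\to0$, Lemma 2 gives a clamped limit bounded by $1$. By (4.2), a change of $s$ of size $O(E)$ removes its quadratic Taylor part. The rest is at most $C\rho^3<\rho^{5/2}$ on $B_\rho$ for small $\rho$, a contradiction.

Now center all balls at $(x_k',0)$ and fix a small $r_0$. With $s_0=\varepsilon_kG(x')$, Taylor's formula gives $\|w_k-U_{s_0}\|_{r_0}\le\varepsilon_kr_0^{5/2}$ for large $k$. Iterating (4.4) at the radii $r_j=\rho^jr_0$, we obtain

$$
\|w_k-U_{s_j}\|_{r_j}\le\varepsilon_kr_j^{5/2},\qquad|s_{j+1}-s_j|\le C_1\varepsilon_kr_j^{1/2}.
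$$

The iteration continues while $\varepsilon_kr_j^{-1/2}+|s_j|/r_j\le\varepsilon_*$. Since $|s_j|\le C\varepsilon_k$, this holds for $r_j\ge C_2\varepsilon_k$. So for each $r\in[C_2\varepsilon_k,r_0]$ there is $s$ with

$$
|s/\varepsilon_k-G(x')|\le Cr_0^{1/2},\qquad\|w_k-U_s\|_r\le C\varepsilon_kr^{5/2}.
$$

Taking $r=R\varepsilon_k$ and letting $k\to\infty$, then $r_0\to0$, proves (b).

If (a) failed, a subsequence would have active points $(x_k',z_k)$ with $x_k'$ convergent, $z_k\to0$ and $|z_k|/\varepsilon_k\to\infty$. The choice $r=2|z_k|$ then gives $c|z_k|^3\le C\varepsilon_k|z_k|^{5/2}$, which is false for large $k$. □

### *4.3 The second order term*

Let $Xw=z\Delta w-2\partial_zw$. Then $\Delta Xw=z\Delta^2w$ and $XU_{a,b}=0$. Choose $0\le\omega\in C_c^\infty(0,\frac12)$ with $6\int_{z>0}z^2x_1^2\,\omega(|x|)\,dx=1$, and set

$$
m^\pm(w)=\int Xw\;z_\pm\,x'\,\omega(|x|)\,dx\in\mathbb R^{n-1},\qquad\Xi(x)=\int_{|x|}^\infty r\,\omega(r)\,dr .
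$$

Scaling gives $\frac d{dt}m^+(w^t)=\int Xw^t\,z_+x'\bigl((n+4)\omega+|x|\omega'\bigr)dx$. Moreover,

$$
\Delta(z_+x'\Xi)=-z_+x'\bigl((n+4)\omega+|x|\omega'\bigr)+x'\Xi\,\delta_{\{z=0\}} .
$$

Hence, for smooth $w$ and by density for $w\in H^2_{\rm loc}$,

$$
\frac d{dt}m^+(w^t)=-\langle\Delta^2w^t,z_+^2x'\Xi\rangle-2\int_{z=0}x'\,\Xi\,\partial_zw^t\,dx' . \tag{4.5}
$$

For clamped $v$ the right-hand side vanishes. Letting $t\to\infty$ and using (2.6), we find

$$
m^+(v)=a\nabla G^+(0),\qquad m^-(v)=b\nabla G^-(0). \tag{4.6}
$$

**Lemma 4** *For an admissible sequence we have, at $t=0$,*

$$
\frac d{dt}I^\pm(w_k^t)=O(\varepsilon_k^3),\qquad\frac d{dt}m^\pm(w_k^t)=O(\varepsilon_k^2).
$$

*If the outer limit is a clamped cubic and $d=\nabla D$, then at $t=0$*

$$
\frac1{a\varepsilon_k^2}\frac d{dt}m^+(w_k^t)\to-\frac2\pi\frac{b^2}{(a+b)^2}|d|\,d,\qquad
\frac1{b\varepsilon_k^2}\frac d{dt}m^-(w_k^t)\to\frac2\pi\frac{a^2}{(a+b)^2}|d|\,d . \tag{4.7}
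$$

*Proof.* Arguing along subsequences, we may assume that an outer limit exists. By Lemma 3, $|z|^3=O(\varepsilon_k^3)$ on $\mathcal A_k\cap B_{1/2}$ and $w_k=O(\varepsilon_k^3)$ on $B_{1/2}'\times\{0\}$. The first estimate thus follows from (2.7).

Let $\lambda_k$ be the projection onto $B_{1/2}'$ of the measure $\varepsilon_k^{-2}\bigl(z_+^2\mu_k+2\partial_zw_k\,\delta_{\{z=0\}}\bigr)$ on $B_{1/2}$. The convergence in Lemma 3(b) is also weak in $H^2_{\rm loc}$, so the rescaled multipliers and the traces of first derivatives converge. Together with Lemma 3(a), this has two consequences. The total variation of $\lambda_k$ is locally bounded, and the mollification of $\lambda_k$ at scale $\varepsilon_k$ converges locally uniformly to (4.3) with $s=G(x')$. Therefore (4.5) gives

$$
\varepsilon_k^{-2}\frac d{dt}m^+(w_k^t)\to-6a\int_{z=0}x'\,\Xi\,\Bigl((G^+)^2-\frac{b^2}{(a+b)^2}D_-^2\Bigr)dx' .
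$$

If $G^\pm$ are linear, the term with $(G^+)^2$ is odd and drops out. Furthermore $\int x'\Xi\,D_-^2\,dx'=-|d|\,d\int\Xi\,(x_1)_+^3\,dx'$, and the normalization of $\omega$ yields

$$
6\int_{z=0}\Xi\,(x_1)_+^3\,dx'=\frac{\int_{B_1'}(x_1)_+^3\,dx'}{\int_{\partial B_1\cap\{z>0\}}z^2x_1^2\,d\mathcal H^{n-1}}=\frac2\pi .
$$

The numerator and denominator are $1/4$ and $\pi/8$ for $n=2$, and $4/15$ and $2\pi/15$ for $n=3$. This proves the claims for $m^+$. Reflection exchanges $a$ with $b$ and $m^+$ with $-m^-$, and it preserves $D$. □

## 5 Evolution of the opening angle

We now follow an admissible sequence over times $t$ of order $1/\varepsilon_k$. Throughout, $J$ denotes a compact subinterval of $(0,\infty)$. The constant $K$ from (2.4) satisfies $1/\pi\le K\le2/\pi$.

**Lemma 5** *Let $w_k$ be admissible with $w_k(0)=0$, $a_k,b_k\in J$ and $\|w_k-U_k\|_1\le M\varepsilon_k$. Suppose it has an outer limit, and let $d_0=\nabla D(0)$. There is $\Lambda=\Lambda(J,M)$ such that for every $T>0$ one can find a subsequence and times $t_k$ with*

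$$
\|w_k^t-U_k\|_1\le\Lambda\varepsilon_k\qquad\text{for }0\le t\le t_k, \tag{5.1}
$$

*for which one of the following holds.*

(A) *The sequence $w_k^{t_k}$ has an outer limit with $D(0)\ne0$.*

(B) *We have $t_k=T/\varepsilon_k$. There are $a_k',b_k'$ and rotations $R_k$ with $|a_k'-a_k|+|b_k'-b_k|+|R_k-\mathrm{Id}|\le\Lambda\varepsilon_k$ such that, uniformly on $B_1$,*

$$
\frac{w_k^{t_k}\circ R_k-U_{a_k',b_k'}}{\varepsilon_k}\to-3az_+^2\,d(T)\cdot x',\qquad d(T)=\frac{d_0}{1+KT|d_0|}. \tag{5.2}
$$

*Proof.* Replacing $(\varepsilon_k,T)$ by $(M\varepsilon_k,MT)$, we may take $M=1$. Let $t_k^*\le2T/\varepsilon_k$ be the largest time up to which (5.1) holds, and assume $\varepsilon_kt_k^*\to\tau^*$.

For any choice of times in $[0,t_k^*]$, the corresponding rescalings of $w_k$ are admissible. Hence the bounds of Lemma 4 hold uniformly on these intervals. In particular $I^\pm(w_k^t)$ varies by only $O(\varepsilon_k^2)$, so all outer limits have the same Taylor coefficients of $z_\pm^3$ as the initial one. Moreover, the functions

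$$
\xi_k^+(\tau)=\frac{m^+(w_k^{\tau/\varepsilon_k})}{a\varepsilon_k},\qquad\xi_k^-(\tau)=\frac{m^-(w_k^{\tau/\varepsilon_k})}{b\varepsilon_k}
$$

are uniformly Lipschitz on $[0,\varepsilon_kt_k^*]$. A subsequence converges to functions $\xi^\pm$ on $[0,\tau^*]$. By (4.6), an outer limit taken at times $t$ with $\varepsilon_kt\to\tau$ has $\nabla G^\pm(0)=\xi^\pm(\tau)$.

If $0<\tau<\tau^*$, such a limit $v$ is defined on $\mathbb R^n$ and satisfies $|v|\le\Lambda|x|^3$. It is therefore a clamped cubic. With $d=\xi^+-\xi^-$, (4.7) and dominated convergence give

$$
\dot\xi^+=-\frac2\pi\frac{b^2}{(a+b)^2}|d|\,d,\qquad\dot\xi^-=\frac2\pi\frac{a^2}{(a+b)^2}|d|\,d,\qquad\dot d=-K|d|\,d . \tag{5.3}
$$

Thus $d$ is given by the formula in (5.2), and $|\xi^\pm(\tau)-\xi^\pm(0)|\le|d_0|$. We conclude that the cubic Taylor part of every outer limit is bounded by a constant $C_0(J)$ which does not depend on $\Lambda$ or $T$.

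Suppose first that $t_k^*<2T/\varepsilon_k$ along a subsequence, and put $t_k=t_k^*$. Since $\|w_k^t-U_k\|_1\le e^{3t}\varepsilon_k$, we have $e^{t_k}\ge R:=\Lambda^{1/3}$. An outer limit $v$ of $w_k^{t_k}$ is therefore clamped in $B_R$, with $\|v\|_R\le\Lambda R^3$ and $\|v\|_1=\Lambda$. Its remainder in (2.6) is at most $C\Lambda/R=C\Lambda^{2/3}$ on $B_1$.

Fix $\Lambda\ge8$ with $\Lambda>C_0+C\Lambda^{2/3}$. Then $v$ has a nonzero quadratic part, that is, $G(0)\ne0$. By Lemma 3(b) and $w_k(0)=0$, the function $U_{a,b,G(0)}$ vanishes at $z=0$. If $D(0)=0$, its only zero is $G^+(0)=G^-(0)\ne0$. Hence $D(0)\ne0$, which is (A).

Otherwise put $t_k=T/\varepsilon_k$. The outer limit is a clamped cubic with $G^\pm=\xi^\pm(T)\cdot x'$. We absorb its terms in $z_\pm^3$ into $a_k',b_k'$ and rotate the hyperplane $z=\varepsilon_k\xi^-(T)\cdot x'$ to the horizontal position. These changes are bounded by $C(J)\varepsilon_k$, so (B) holds if $\Lambda$ was chosen large enough. □

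Suppose that the $w_k$ are $\kappa$-nondegenerate and that (A) holds. Then, for any $\delta>0$ and large $k$, the solution $w_k$ has the following property.

> (R) In some ball $B_r$ the active set has the form (2.3), with $g^\pm\in C^1$ and $|\nabla g^\pm|\le\delta$. Either $g^-<g^+$ and both graphs consist of simple points, or $g^-\equiv g^+$ and the graph consists of sheet points. Every active point in $B_1\setminus B_r$ satisfies $|z|\le|x|/2$.

To see this, take $r=R\varepsilon_ke^{-t_k}$ with $R$ large. Inside $B_r$ use Lemma 3(b) and Proposition 3. For $r\le|x|\le e^{-t_k}/2$ use Lemma 3(a), and for larger $|x|$ use (5.1). In particular, (A) cannot occur if the origin is a double point of each $w_k$.

**Proposition 4** *Given $J$ and $\kappa,\delta>0$, there is $\varepsilon_0>0$ with the following property. Let $w$ be a $\kappa$-nondegenerate solution with $\|w-U_{a,b}\|_1+\|f\|_1\le\varepsilon_0$, where $a,b\in J$. Then (2.3) holds in $B'_{1/4}\times(-\frac14,\frac14)$, with $C^1$ functions $g^-\le g^+$ satisfying $|\nabla g^\pm|\le\delta$.*

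*Over $\{g^-<g^+\}$ both graphs consist of simple points. Their common points are double points or sheet points, and the sheet points lie over an open set. In the coordinates centered at a double point and adapted to its cone $U$,*

$$
\|w^t-U\|_1=O(1/t). \tag{5.4}
$$

*Proof.* We may assume that $\delta$ is small. Enlarge $J$ slightly and fix $T>6\pi\max J$. Then the limit in (5.2) has norm less than $1/2$.

Let $x_0\in\mathcal A\cap B_{1/2}$. Its distance from $\{z=0\}$ is $O(\varepsilon_0^{1/3})$. Hence $\tilde w=w_{x_0,1/2}$ satisfies

$$
\|\tilde w-U_{a,b}\|_1\le\varepsilon,\qquad\|\tilde f\|_1\le\varepsilon^3,\qquad\varepsilon=C\varepsilon_0^{1/3}.
$$

Arguing by contradiction with Lemma 5, we obtain an alternative for small $\varepsilon$. Either $\tilde w$ has property (R) with $\delta/2$, or (5.1) holds up to time $T/\varepsilon$ and a rotation of $\tilde w^{T/\varepsilon}$ satisfies the last display with $\varepsilon/2$. In the second case the axes and the parameters $a,b$ change by at most $\Lambda\varepsilon$.

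We iterate with $\varepsilon_j=2^{-j}\varepsilon$. The total change of axes and parameters is at most $2\Lambda\varepsilon$. If the process never stops, then $x_0$ is a double point. Stage $j$ ends before time $2T/\varepsilon_j$, which gives (5.4). If the process stops, then (R) holds at some scale in slightly rotated coordinates.

In the annuli passed on the way, (5.1) confines $\mathcal A$ to directions from $x_0$ that are almost horizontal. So the vertical line through $x_0$ meets $\mathcal A\cap B_{1/2}(x_0)$ in a segment, and this segment is $\{x_0\}$ if $x_0$ is double.

Next we show that the projection $\Pi$ of $\mathcal A\cap\overline B_{1/2}$ contains $B'_{1/4}$. For small $\varepsilon_0$, the measure $\mu$ is weakly close to $6(a+b)\delta_{\{z=0\}}$, so every $x'\in B'_{1/4}$ is within $1/8$ of $\Pi$. Suppose $x'\notin\Pi$, and let $x_0\in\mathcal A$ lie over a nearest point of $\Pi$. Property (R) at $x_0$ would put $x_0'$ in the interior of $\Pi$. Hence $x_0$ is double. But then the multiplier of its cone vanishes on an open half-space with vertical boundary, although it is supported on a whole nonvertical hyperplane. This is a contradiction.

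Thus (2.3) holds. The functions $g^\pm$ are $C^1$ near points with property (R). At a double point they are continuous, because $\mathcal A$ is closed and the fibre is a single point. Convergence to the cone then makes them differentiable there. In all cases $|\nabla g^\pm|\le\delta$. Finally, we apply this gradient bound, with arbitrarily small $\delta$, to small rescalings about a double point. It shows that $\nabla g^\pm$ are continuous there. □

*Proof of Theorem 1.* By Propositions 1 and 2, some sequence of rescalings at a cubic point converges to a cone. If $b=0$, Proposition 3 applies. If $b>0$, Proposition 4 applies, and the point is double since it is neither simple nor a sheet point. This proves (a). The same propositions show that the cubic points are relatively open in $\Gamma$.

For the measure estimate we may take $n=3$, by adding a dummy variable. Locally $w=w_0+F*\mu$, where $F=-|x|/(8\pi)$, $w_0\in C^3$ and $\mu$ has been restricted to a ball. Since $\Delta w$ is bounded, Fatou's lemma gives $\int|x-\xi|^{-1}d\mu(\xi)<\infty$ at every point $x$. We also have $|F(\xi+h)-F(\xi)-\nabla F(\xi)\cdot h|\le C|h|^2/|\xi|$. By dominated convergence, $w$ has a second order Taylor expansion at every point, with Hessian $A=D^2w_0+D^2F*\mu$. On $\mathcal A$ this matrix is positive semidefinite.

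For a unit vector $e$ we have $2F_{ee}-\Delta F=(e\cdot x)^2/(4\pi|x|^3)\ge0$. Hence $2Ae\cdot e-\operatorname{tr}A$ is lower semicontinuous. It vanishes on $\operatorname{int}\mathcal A$, so it is nonpositive on $\Gamma$. Thus $A$ never has rank one on $\Gamma$.

Where $A$ has rank at least two, $\mathcal A$ lies locally in arbitrarily narrow conical neighborhoods of a line. Such points are covered by countably many Lipschitz curves. Finally, $\mu(B_r(x))=O(r^2)$ at $\mathcal H^2$-almost every $x$. If in addition $x\in\mathcal A$ and $A(x)=0$, the means of $\Delta w$ and $w$ over $\partial B_r(x)$ are $O(r)$ and $O(r^3)$. Since $w$ is subharmonic, $x$ is cubic. □

We turn to the asymptotics at a double point, which we place at the origin. Let $E(t)$ be the distance from $w^t$ to the set of cones in the norm $\|\cdot\|_1$. We call the point *slow* if $\limsup_{t\to\infty}tE(t)>0$.

Near $U_{a,b}$ the cones form a $C^1$ manifold in $C(\overline B_1)$. Its tangent space $\mathcal T$ consists of the clamped cubics with $\nabla D=0$. If an outer limit $v$ is attained uniformly on $B_1$, it follows that

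$$
\varepsilon_k^{-1}\operatorname{dist}(w_k,\text{cones})\to\operatorname{dist}(v,\mathcal T). \tag{5.5}
$$

**Lemma 6** *Let $w_k$ be admissible and $\kappa$-nondegenerate, each with a double point at the origin. If the outer limit has $\nabla D(0)\ne0$, then the origin is slow for $w_k$ when $k$ is large.*

*Proof.* Call a solution an *$\varepsilon$-wedge* if, after a rotation,

$$
\|w-U_{a,b}+3a\varepsilon z_+^2\,e\cdot x'\|_1\le\delta_0\varepsilon,\qquad\|f\|_1\le\varepsilon^3,
$$

for a unit vector $e$ and some $a,b\in J$. Here $J$ contains the limiting parameters in its interior. Fix $\delta_0$ so small that outer limits of wedges satisfy $\frac12\le|\nabla D(0)|\le2$, and that an $\varepsilon$-wedge with small $\varepsilon$ has distance at least $c\varepsilon$ from the cones.

At a double point only (B) can occur in Lemma 5. With $T=2\pi$ and $\frac12\le|d_0|\le2$ we have $\frac16\le|d(T)|\le\frac12$. So, for small $\varepsilon$, a $\kappa$-nondegenerate $\varepsilon$-wedge with a double point at the origin becomes an $\varepsilon'$-wedge after time $2\pi/\varepsilon$, where $\varepsilon/6\le\varepsilon'\le\varepsilon/2$. The parameters change by $O(\varepsilon)$, so this step can be repeated indefinitely. At the end of each step, $t\ge2\pi/\varepsilon\ge1/\varepsilon'$ and $E(t)\ge c\varepsilon'$. Hence the origin is slow.

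By (5.2) and $d_0\ne0$, the function $w_k^{1/\varepsilon_k}$ is such a wedge for large $k$. □

*Proof of Theorem 2.* Suppose first that the point is slow. By (5.4), for any $t_k\to\infty$ the sequence $w^{t_k}$ is admissible with $\varepsilon_k=1/t_k$, and its outer limits are clamped cubics. Put $d(t)=m^+(w^t)/a-m^-(w^t)/b$. Then (4.6) and (4.7) give $\dot d=-K|d|d+o(t^{-2})$. The bounded function $\phi=t|d|$ thus satisfies

$$
t\dot\phi=\phi(1-K\phi)+o(1)\qquad\text{a.e.}
$$

By (5.5), $\limsup\phi>0$. For any small $\eta>0$ and large $t$, the right-hand side is bounded below by a positive constant when $\eta\le\phi\le1/K-\eta$. It is bounded above by a negative constant when $\phi\ge1/K+\eta$. Since $\int^\infty dt/t=\infty$, we conclude that $\phi\to1/K$.

For $r=e^{-t}/2$ put $e_r=d(t)/|d(t)|$. Every outer limit has $D=e\cdot x'/K$, where $e$ is the corresponding limit of $e_r$. By Lemma 3 and (3.3), the length of the active segment of $w^{t_k}$ over $x'$, multiplied by $t_k$, converges to $D(x')_+$ uniformly for $|x'|\le\frac12$. This is (2.4). Where $D<0$, Lemma 3(b) and Proposition 3 give $g^+=g^-$. If $n=2$, the continuous scalar function $d$ eventually has a fixed sign. So (ii) holds.

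Now suppose that the point is not slow. We claim that $E(t)=O(e^{-t/4})$. Otherwise there are $t_k\to\infty$ such that $e^{t/4}E(t)$ attains its maximum over $[0,t_k]$ at $t_k$, and these maxima tend to infinity. Let $\varepsilon_k=E(t_k)$, and rotate so that a cone nearest to $w^{t_k}$ is $U_k=U_{a_k,b_k}$. Then $w^{t_k}$ is admissible.

Nearest cones at times $t$ and $t+1$ differ by at most $CE(t)$. Therefore $\|w^{t_k}-U_k\|_R\le C\varepsilon_kR^{13/4}$ for $1\le R\le e^{t_k}$. An outer limit $v$ is thus defined on $\mathbb R^n$ and is $O(|x|^{13/4})$ at infinity. By Lemma 5(B) it is $O(|x|^3)$ at the origin. So $v$ is a clamped cubic, and (5.5) gives $\nabla D\ne0$. By Lemma 6 the point is slow, a contradiction.

Summing the differences of the nearest cones, we obtain $\|w^t-U_{a,b}\|_1=O(e^{-t/4})$. Lemma 3(a) now gives $|z|\le C|x|^{5/4}$ on $\mathcal A$ near the origin, which is (i). □

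## 6 Stability and existence of logarithmic cusps

A cusp is forced wherever $D$ changes sign transversally.

**Proposition 5** *Let $w_k$ be admissible and $\kappa$-nondegenerate, with an outer limit satisfying $D(0)=0$ and $\nabla D(0)\ne0$. Then, for large $k$, $w_k$ has a logarithmic cusp $x_k$, and $x_k\to0$.*

*Proof.* Proposition 4 applies to $w_k$. Let $e=\nabla D(0)/|\nabla D(0)|$ and let $\tau>0$ be small. By Lemma 3(b) and Proposition 3, for large $k$ we have $g_k^-<g_k^+$ at $\tau e$, while a sheet point lies over $-\tau e$. These two conditions define disjoint open sets. Hence a double point $x_k=(x_k',z_k)$ lies over the segment joining $\pm\tau e$. Letting $\tau\to0$ slowly, we get $x_k'\to0$, and $z_k=O(\varepsilon_k)$ by Lemma 3(a).

The sequence $(w_k)_{x_k,1/2}$ is admissible. Its outer limits have the form $8(v+sU_{a,b}')(\cdot/2)$ with $s\in\mathbb R$, so they have the same $\nabla D(0)$ as $v$. By Lemma 6 the point $x_k$ is slow, and hence it is a logarithmic cusp. □

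*Proof of Theorem 3. Openness.* Let (2.2) hold for $y_d$, let $w$ have a logarithmic cusp at the origin, and let $y_{d,k}\to y_d$ in $\mathcal Y$. Then $w_k\to w$ and $f_k\to f$ uniformly. So (2.2) persists, and by Proposition 1 the $w_k$ are $\kappa$-nondegenerate in a fixed ball with a fixed $\kappa$.

Choose $t_k\to\infty$ so slowly that $t_k\|w_k^{t_k}-w^{t_k}\|_1\to0$. Then $w_k^{t_k}$ is admissible with $\varepsilon_k=1/t_k$. Its outer limits are those of $w^{t_k}$, for which $D=e\cdot x'/K$ with $|e|=1$. Proposition 5 gives a cusp of $w_k$ for all large $k$.

*A reference configuration.* Dilating $\Omega$ only rescales $\alpha$ and the data. We may therefore assume that $\Omega$ contains $B_5$ and a smooth closed hypersurface $\Sigma$ with $\Sigma\cap B_5=\{z=0\}\cap B_5$. Let $\varrho$ be the signed distance to $\Sigma$, equal to $z$ near the flat part.

The equation $\Delta^2Z=0$ recursively determines a formal series $Z=\varrho^3+\sum_{j\ge4}c_j\varrho^j$ with $c_j\in C^\infty(\Sigma)$, and the $c_j$ vanish on the flat part. By Borel's lemma there is a smooth function $Z$ with this expansion that equals $z^3$ over $B_4'$. Then $\Delta^2Z$ vanishes to infinite order on $\Sigma$.

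Let $\phi\ge0$ be a smooth function on $\Sigma$ that vanishes exactly on $\overline{B'}_1$ and equals $\exp(-1/(|x'|-1))$ on $B_4'\setminus\overline{B'}_1$. Extend it constantly along normals. Near $\Sigma$ put

$$
w_0=\operatorname{sgn}(\varrho)\,Z-\phi\varrho^4 .
$$

Extend $w_0$ to $\overline\Omega$ so that it is smooth and positive off $\Sigma$ and equals $\psi$ near $\partial\Omega$. Then $\Delta^2w_0+f_0=\sigma$, where $\sigma$ is $12$ times surface measure on $\Sigma$ and $f_0$ is smooth.

On $\Sigma$ we have $f_0=24\phi$. Over $B_4'$ and near $\Sigma$ we have $f_0=24\phi+24z^2\Delta\phi+z^4\Delta^2\phi$, and $\Delta\phi,\Delta^2\phi\ge0$ near $|x'|=1$. Hence there is a thin closed tube $\mathcal N$ around $\Sigma$ in which $f_0\ge0$, with equality only over $\overline{B'}_1$. Since $\Delta w_0^{2/3}\to2$ at $\Sigma$, we may also assume $\Delta w_0^{2/3}>1$ on $\partial\mathcal N$.

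*The perturbation.* Let $\chi\in C_c^\infty(B_3)$ equal $1$ on $B_2$, and put

$$
q=\chi x_1z^2,\qquad V_\varepsilon=w_0-\varepsilon q,\qquad f_\varepsilon=f_0+\varepsilon\Delta^2q+\varepsilon^3 .
$$

Let $\varepsilon>0$ be small. Since $\Delta^2q=0$ in $B_2$, we have $f_\varepsilon>0$ in $\mathcal N$. Also $V_\varepsilon\ge-C\varepsilon^3$, $V_\varepsilon\geq 0$ outside $B_3$, and $V_\varepsilon=0$ on $\Sigma$. Let $y_\varepsilon$ minimize

$$
\mathcal E(y)=\int_\Omega\tfrac12|\Delta y|^2-(f_\varepsilon+\Delta^2\psi)\,y
$$

among all $y\in H^2(\Omega)\cap H_0^1(\Omega)$ with $y\le\psi$. Comparing variational inequalities shows that $y_\varepsilon$ is the optimal state of (1.1) for

$$
y_d=y_\varepsilon+\alpha(f_\varepsilon+\Delta^2\psi)\in\mathcal Y .
$$

The function $w_\varepsilon=\psi-y_\varepsilon$ solves (2.1) with $f=f_\varepsilon$.

Put $Y=\psi-V_\varepsilon$, which has compact support. For every $y$,

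$$
\mathcal E(y)-\mathcal E(Y)=\tfrac12\|\Delta(y-Y)\|_{L^2}^2-\int(y-Y)\,d\sigma-\varepsilon^3\int(y-Y)\,dx .
$$

Subtracting $C\varepsilon^3$ times a fixed cutoff function from $Y$ gives a feasible competitor, so $\mathcal E(y_\varepsilon)\le\mathcal E(Y)+C\varepsilon^3$. Since $y_\varepsilon\le Y$ on $\Sigma$, we obtain

$$
\|w_\varepsilon-V_\varepsilon\|_{H^2(\Omega)}\le C\varepsilon^{3/2}. \tag{6.1}
$$

In particular the active set $\mathcal A_\varepsilon$ lies in the interior of $\mathcal N$, and (2.2) holds.

By interior estimates, $\Phi_\varepsilon=\Delta w_\varepsilon^{2/3}\ge1$ on $\partial\mathcal N$. By Proposition 1, $\Phi_\varepsilon>0$ near $\mathcal A_\varepsilon$, and then by (3.1) in all of $\mathcal N\setminus\mathcal A_\varepsilon$. The minimum principle for $\Phi_\varepsilon+\eta w_\varepsilon^{-2/3}$, with $\eta\to0$, now shows that $w_\varepsilon$ is $1$-nondegenerate in $\mathcal N$.

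In a fixed small ball $B_r\subset\mathcal N$ we have $f_\varepsilon=\varepsilon^3$ and, by (6.1),

$$
(w_\varepsilon-|z|^3)/\varepsilon\to-x_1z^2\qquad\text{uniformly as }\varepsilon\to0 .
$$

Thus $(w_\varepsilon)_{0,r}$ is admissible, and its outer limit has $D=2x_1/3$. Proposition 5 gives a logarithmic cusp for small $\varepsilon$. The set in Theorem 3 is therefore nonempty. Being open in the maximum norm, it contains smooth functions. □

## 7 Conclusions

Under the sign condition (2.2), and outside a closed set of zero surface measure, the interface $\Gamma$ consists of simple and double points. At a logarithmic cusp, $\partial\mathcal A\ne\Gamma$ and the interior of $\mathcal A$ is not a Lipschitz domain. For an open set of desired states, assumption (A1) of [13] therefore fails, and no small perturbation of $y_d$ restores it. A formulation with the interface as unknown that is meant to cover generic data must allow active hypersurfaces attached to active regions. Formula (2.4) describes their junction at a logarithmic cusp.

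We have not analyzed the exceptional set in Theorem 1(b), nor the noncubic parts of $\partial\mathcal A$ away from $\Gamma$. It also remains open whether double points of type (i) disappear for generic data, and whether $e_r$ converges when $n=3$.

## Appendix A. Proof of Proposition 3

Below, $\ell$ denotes an affine function with $|\nabla\ell|=1$. Constants are uniform for $a$ and $\theta$ in compact subsets of $(0,\infty)$ and for $Q$ in bounded sets.

*The cases $U=U_{a,0}$ and $s^+>s^-$.* We claim that there are $\rho\in(0,\frac14)$ and $C$ such that the following holds for small $E$. If $w$ is $\kappa$-nondegenerate, $0\in\partial\mathcal A$, $\|w-a\ell_+^3\|_1\le E$ and $\|f\|_1\le E^3$, then

$$
\|w-\tilde a\tilde\ell_+^3\|_\rho\le\rho^{10/3}E\qquad\text{with}\quad|\tilde a-a|+\|\tilde\ell-\ell\|_1\le CE . \tag{A.1}
$$

Consider a sequence of counterexamples with $E\to0$, rotated so that $\nabla\ell=e_n$. From $w(0)=0$ and (3.3) we get $\ell(0)\to0$. By Lemma 1, a subsequence of $(w-a\ell_+^3)/E$ converges to some $v\in H^2_{\rm loc}$ with $|v|\le1$. This limit is biharmonic for $z>0$ and, by (3.3), zero for $z<0$. Hence it is clamped, and

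$$
v=z_+^2(c_0+\beta\cdot x'+a_1z)+O(|x|^4).
$$

Take $\tilde a=a+Ea_1$, and let $\tilde\ell$ be the normalization of $\ell+E(c_0+\beta\cdot x')/(3a)$. The error on $B_\rho$ is at most $(C\rho^4+o(1))E$. For small $\rho$ this is a contradiction, which proves (A.1).

For any small $E$ and large $k$, the hypotheses hold at a fixed scale about every point $x_0\in\partial\mathcal A_k$ in the cylinder. Iterating (A.1), we obtain

$$
\bigl|w_k(x_0+x)-a(x_0)(\nu(x_0)\cdot x)_+^3\bigr|\le CE|x|^{10/3}
$$

in a fixed ball, with $\nu(x_0)$ within $CE$ of $e_n$ or $-e_n$. In a smaller fixed ball, $w_k(x_0+x)>0$ where $\nu\cdot x>|x|/2$, and by (3.3) $w_k(x_0+x)=0$ where $\nu\cdot x<-|x|/2$. So $\partial\mathcal A_k$ is a graph near each hyperplane of $\partial\{U>0\}$. The same argument at small scales shows that $\nu(x_0)$ is its normal. Comparing the expansions at two points gives $|\nu(x_0)-\nu(x_1)|\le CE|x_0-x_1|^{1/3}$. Away from the hyperplanes, $\mathcal A_k$ agrees with $\{U=0\}$ by uniform convergence and (3.3).

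*The case $s^+<s^-$.* We compare with functions

$$
V=c\ell^2+\theta|\ell|^3+\ell Q,
$$

where $Q$ is a quadratic form. They satisfy $\Delta^2V=12\theta\,\delta_{\{\ell=0\}}$. Suppose that

$$
\|w-V\|_1\le E,\qquad\|f\|_1\le E^3,\qquad c\ge E^{-2},\qquad w(0)\le E . \tag{A.2}
$$

Then $V\ge\frac c2\ell^2-CE^2$ on $B_1$, and $|\ell(0)|\le2E^{3/2}$. We claim that, for a fixed small $\rho$ and all small $E$, there is $\tilde V$ of the same form with

$$
\|w-\tilde V\|_\rho\le\rho^{10/3}E,\qquad|\tilde c-c|+|\tilde\theta-\theta|+\|\tilde Q-Q\|_1+c\|\tilde\ell-\ell\|_1\le CE . \tag{A.3}
$$

Again consider counterexamples with $E\to0$ and $\nabla\ell=e_n$. Lemma 1 gives, locally, $\int_{\ell=0}w\le CE^2$ and $\int c\ell^2d\mu\le CE^2$. Hence $\int|\ell|\,d\mu\le CE^2$. A limit $v$ of $(w-V)/E$ therefore satisfies $v=0$ on $\{z=0\}$ and $z\Delta^2v=0$. Its odd part in $z$ is biharmonic and its even part is clamped. It follows that

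$$
v=zA+zQ_1+\theta_1|z|^3+O(|x|^4)
$$

with $A$ affine and $Q_1$ a quadratic form. Define

$$
\tilde c\,\tilde\ell^{\,2}=c\Bigl(\ell+\frac{EA}{2c}\Bigr)^2,\qquad\tilde Q=Q+EQ_1,\qquad\tilde\theta=\theta+E\theta_1 .
$$

The error on $B_\rho$ is at most $(C\rho^4+o(1))E$, and (A.3) follows.

Now let $x_0$ be any minimum point of $w_k$ on a vertical segment of the cylinder. Its height tends to $\gamma$ uniformly. Given a small $E$, choose $r$ small and then $k$ large. By (4.1), $w=(w_k)_{x_0,r}$ then satisfies (A.2) with $\ell=z$, $\theta=(a+b)/2$ and $Q=(a-b)z^2/2$.

After one application of (A.3), the vertical axis meets $\{\tilde\ell=0\}$ inside $B_\rho$. The minimality of $x_0$ gives $w(0)\le\rho^{10/3}E$. So $w_{0,\rho}$ satisfies (A.2) with $\rho^{1/3}E$ and $\tilde c/\rho$ in place of $E$ and $c$. The changes in $\theta$, $Q$ and $\nabla\ell$ are summable, and we may iterate. In the limit,

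$$
\bigl|w(x)-c(x_0)(\nu(x_0)\cdot x)^2\bigr|\le C|x|^3\quad\text{in }B_1,\qquad c(x_0)\ge\tfrac12E^{-2},\qquad|\nu(x_0)-e_n|\le CE .
$$

Thus $x_0$ is active, it is the only active point on its segment, and $w_k$ grows quadratically there. So $\mathcal A_k$ is a graph with normal $\nu$. Comparing the expansions at two points shows that $\nu$ is Lipschitz. In both cases, convergence in $C^1$ follows because $E$ is arbitrary. □
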